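\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Dimension-free convergence of the sum-of-squares hierarchy for copositive cone over symmetric cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima and Nakata proved that every strictly copositive form over a symmetric cone belongs to some level of a sum-of-squares (SOS) hierarchy.
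The general bounds available for that level grow linearly with the dimension of the cone.
We give bounds that depend only on the irreducible factors of the cone and on the ratio $\kappa$ of the maximum to the minimum of the form on a base of the cone.
First, for quadratic forms over any direct product of a nonnegative orthant and second-order cones, level $O(\kappa^2)$ suffices, whatever the number and sizes of the factors.
Second, for quadratic forms over a general symmetric cone, level $O(\rho\log(2\rho)\kappa^{5/2})$ suffices, where $\rho$ is the largest rank of a factor.
A similar bound holds in every degree.
For semidefinite cones of order $d$, it reduces the dependence on $d$ from $d^2$ to $d\log d$.
Finally, we determine exactly which families of symmetric cones admit a uniform level bound: the factors must have bounded rank in degree two, and bounded dimension in higher degrees.
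\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns certificates of copositivity over a symmetric cone, such as a direct product of nonnegative orthants, second-order cones, and semidefinite cones.
Many nonconvex problems can be written as linear problems over the corresponding copositive (COP) cone or its dual~\cite{BMP2016,Burer2009,KKT2020}.
In computation, the COP cone is replaced with one level of an approximation hierarchy.
In dimension $n$, level $r$ typically leads to a semidefinite program of size $n^{O(r)}$.
It therefore matters whether the level needed for a given accuracy grows with $n$.

For the nonnegative orthant it does not.
Let $\kappa$ be the ratio of the maximum to the minimum of a strictly COP form on the standard base of the cone.
For quadratic forms, level $O(\kappa)$ of Parrilo's sum-of-squares (SOS) hierarchy~\cite{Parrilo2000} suffices, by the work of de Klerk and Pasechnik~\cite{dP2002} and Bomze and de Klerk~\cite{Bd2002}.
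The same holds in every fixed degree~\cite{dLP2006}.

Nishijima and Nakata~\cite{NN2024} extended Parrilo's hierarchy to all symmetric cones.
Their main theorem says that this hierarchy, called the NN-type hierarchy, covers the interior of the COP cone.
It states no level bound, but one follows from results on positive forms on the sphere.
Reznick~\cite{Reznick1995} gives $O(n\kappa)$, and Fang and Fawzi~\cite{FF2021} give $O(n\sqrt{\kappa})$.
Blomenhofer et al.~\cite{Blomenhofer2026} recently announced that the error on the sphere at level $r$ is $O(r^{-4})$, with a constant depending on $n$ and on the form.
Nishijima~\cite{Nishijima2026} showed that the NN-type hierarchy is not exact when the rank is at least five.
None of these results gives a level independent of $n$.
A second hierarchy in~\cite{NN2024} does inherit the bound of~\cite{dP2002}, but its finite semidefinite description there covers only quadratic forms over the product of an orthant and \emph{one} second-order cone.

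Our purpose is to find out what governs the level of the NN-type hierarchy.
First, we treat quadratic forms over the product of an orthant and arbitrarily many second-order cones of arbitrary sizes.
We prove that level $8\cdot10^4\kappa^2$ suffices.
Thus a semidefinite program of polynomial size attains any fixed relative accuracy.

Second, we treat general symmetric cones and forms of any degree $m$.
Let $\rho$ be the largest rank of an irreducible factor, and let $\nu$ be the largest ratio of dimension to rank among these factors.
We prove that it suffices to take the level
\[
O\bigl(\rho\log(2\rho)\,\kappa^{5/2}\bigr)\quad(m=2),\qquad
O\bigl(\nu\log(2\rho)\,\kappa^{5/2}\bigr)\quad(m\ge3),
\]
where the constants depend only on $m$.
For fixed $\kappa$, this improves on the earlier bounds even for a single semidefinite cone, for which $\rho$ and $\nu$ are of order $\sqrt n$.

Third, we show that a dependence on $\rho$ and on $\nu$, respectively, is unavoidable.
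This characterizes the families of symmetric cones on which the hierarchy converges uniformly.

Sect.~\ref{sec:prelim} collects the background material.
Sect.~\ref{sec:soc} deals with products of second-order cones, and Sect.~\ref{sec:general} with general symmetric cones.
Sect.~\ref{sec:uniform} contains the characterization.
Sect.~\ref{sec:compare} compares our bounds with earlier ones, and Sect.~\ref{sec:conclusion} lists the remaining questions.
The origin of each borrowed technique is indicated where it is used.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[h]=\{1,\dots,h\}$.
The Euclidean norm is $\|\cdot\|$, and $u\cdot v$ is the standard inner product of real vectors.
For matrices, $\Tr$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$ are the trace, Frobenius norm, and nuclear norm.
Inequalities between symmetric matrices refer to the semidefinite order.
The space of real symmetric matrices of order $d$ is $\mathbb S^d$, and $\mathbb S^d_+$ is its semidefinite cone.
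The symbol $\Ex$ denotes expectation, and $\avg_{j\ne k}$ denotes the average over ordered pairs of distinct indices.

\subsection{Euclidean Jordan algebra and its simple factors}\label{subsec:EJA}
We use the following standard facts from~\cite[Chaps.~III--V]{FK1994}.
Let $(\E,\circ,\bullet)$ be a Euclidean Jordan algebra of dimension $n$, with identity $e$ and associative inner product $\bullet$.
Its symmetric cone $\E_+=\{x\circ x\mid x\in\E\}$ is self-dual.
The algebra is an orthogonal direct sum $\E_1\oplus\dots\oplus\E_h$ of simple algebras, which we call its factors.
We write $w_i$ for the component of $w$ in $\E_i$.
Each factor is one of the following:
\begin{itemize}
\item $\R$, of rank $1$;
\item $\R\times\R^d$ with $d\ge2$ and $(a,b)\circ(a',b')=(aa'+b\cdot b',\,ab'+a'b)$, of rank $2$, whose cone is the second-order cone $\mathbb L^{d+1}$;
\item the real, complex, or quaternion Hermitian matrices of order $d\ge3$, of rank $d$;
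\item the exceptional algebra, of rank $3$ and dimension $27$.
\end{itemize}
Let $\rho_i$ be the rank of $\E_i$, and put
\[
\nu_i=\frac{\dim\E_i}{\rho_i},\qquad \rho=\max_i\rho_i,\qquad \nu=\max_i\nu_i.
\]
The list shows that $\rho_i\le2\nu_i$, and that $\nu_i\le3\rho_i$ if $\rho_i\ge3$.
If $\rho_i\ge4$, we may regard the entries as quaternions and represent them by real $4\times4$ matrices.
This gives a Jordan homomorphism $\iota\colon\E_i\to\mathbb S^{4\rho_i}$ that repeats each eigenvalue four times.

Let $\tr w$ be the sum of the eigenvalues of $w$, and let $\|w\|_p$ be their $\ell_p$-norm.
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual with respect to the trace inner product $\tr(w\circ w')$.
On each factor, $\bullet$ is a positive multiple of the trace inner product.

\subsection{Copositive forms and the NN-type hierarchy}
We identify a symmetric tensor of order $m\ge2$ with a form $f$ of degree $m$ on $\E$.
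The associated symmetric multilinear form is denoted by $B$, so that $f(y)=B(y,\dots,y)$.
Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on the base
\[
\Delta=\{y\in\E_+\mid e\bullet y=1\}.
\]
The form is COP if $f_{\min}\ge0$.
It lies in the interior of the COP cone if and only if $f_{\min}>0$, and we then put $\kappa(f)=f_{\max}/f_{\min}$.
Level $r$ of the NN-type hierarchy~\cite[Sect.~3]{NN2024} is the convex cone
\[
\K_r=\{f\mid (x\bullet x)^rf(x\circ x)\text{ is an SOS}\}.
\]
We have $\K_r\subseteq\K_{r+1}$.
Since $e\bullet(x\circ x)=x\bullet x$, we also have $(e\bullet y)^m\in\K_0$.

Multiplying the inner product on $\E_i$ by $c_i>0$ has the same effect on $\Delta$ and $\K_r$ as the change of variables $x_i\mapsto\sqrt{c_i}\,x_i$, $y_i\mapsto c_iy_i$.
Hence we may choose the associative inner product freely in each proof.

Suppose that $0\le f\le1$ on $\Delta$. Then
\begin{equation}\label{eq:polar}
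|B(y^1,\dots,y^m)|\le\beta\qquad(y^1,\dots,y^m\in\Delta),
\end{equation}
where $\beta=2$ if $m=2$ and $\beta=(2m)^m/m!$ otherwise.
For $m=2$, this follows from $B(y,y')=2f(\frac{y+y'}2)-\frac12f(y)-\frac12f(y')$.
In general, it follows from the polarization identity $m!\,B(y^1,\dots,y^m)=\sum_{S\subseteq[m]}(-1)^{m-|S|}f(\sum_{j\in S}y^j)$.

\subsection{Pseudo-expectations and SOS inequalities}
A \emph{pseudo-expectation of order $D$} on the unit sphere of $\E$ is a linear functional $L$ on the polynomials in $x$ of degree at most $2D$ such that
\[
L(1)=1,\qquad L(q^2)\ge0,\qquad L((x\bullet x-1)q)=0
\]
whenever the arguments have degree at most $2D$.
The following duality is standard.

\begin{lemma}\label{lem:dual}
If $f\notin\K_r$, there is a pseudo-expectation $L$ of order $r+m$ with $L(f(x\circ x))<0$.
\end{lemma}
\begin{proof}
Put $D=r+m$.
The cone of SOS forms of degree $2D$ is closed~\cite[Proposition~3.6]{Reznick1992}.
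Hence some functional $L_0$ is nonnegative on it and negative at $(x\bullet x)^rf(x\circ x)$.
If $L_0((x\bullet x)^D)$ were zero, the semidefinite moment matrix of $L_0$ in orthonormal coordinates would have zero diagonal, and $L_0$ would vanish.
We may therefore assume $L_0((x\bullet x)^D)=1$.

Define $L(q)=L_0((x\bullet x)^{D-j}q)$ for forms $q$ of degree $2j$, and $L(q)=0$ for forms of odd degree.
If $\deg q\le D$, then $L(q^2)=L(q_{\rm even}^2)+L(q_{\rm odd}^2)$.
Both terms are nonnegative, because each part can be homogenized to degree $D$ or $D-1$ by powers of $x\bullet x$.
The other conditions hold by construction.
\end{proof}

For polynomials in $x$, we write $P\preceq P'$ if $P'-P$ is an SOS plus a multiple of $x\bullet x-1$.
The relation has \emph{order $D$} if both summands have degree at most $2D$.
It then implies $L(P'-P)\ge0$ for each $L$ of order at least $D$.
Relations $P\succeq0$ may be added and multiplied, and orders add under multiplication.
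In particular, $0\preceq P\preceq P'$ implies $P^j\preceq P'^j$.

The univariate polynomial $s^{2q}-2qs+2q-1$ is nonnegative, and hence an SOS.
For $\eta>0$, this gives
\begin{equation}\label{eq:jensen}
\pm P\preceq\eta+\frac{\eta}{2q}\Bigl(\frac{P^{2q}}{\eta^{2q}}-1\Bigr).
\end{equation}

\section{Level bound for direct product of second-order cones}\label{sec:soc}
The condition $\rho\le2$ means that $\E_+$ is a direct product of a nonnegative orthant and second-order cones.
This section is devoted to the following result.

\begin{theorem}\label{thm:soc}
Let $\rho\le2$ and $m=2$.
If $0\le f\le1$ on $\Delta$, then for every integer $N\ge1$,
\[
f+\frac{200}{\sqrt N}(e\bullet y)^2\in\K_{2N-2}.
\]
Consequently, every quadratic form $f$ with $f_{\min}>0$ belongs to $\K_r$ for all $r\ge8\cdot10^4\kappa(f)^2$.
\end{theorem}

The proof rounds a pseudo-expectation to a random point of $\E_+$.
We sample factors, as Nesterov~\cite{Nesterov2003} does for the simplex.
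We then reduce correlations by conditioning, following Barak, Raghavendra, and Steurer~\cite{BRS2011} and Brand\~ao and Harrow~\cite{BH2016}.
Those works discard the remaining correlations, at a cost that depends on the size of the factors.
We instead reproduce them with a Gaussian vector.
The main step is to construct its covariance matrix (Lemma~\ref{lem:completion}).

Throughout this section, $0\le f\le1$ on $\Delta$.
Each factor is $\R\times\R^d$ for some $d\ge0$, with the standard inner product.

\subsection{States and conditioning}
Fix a list of $\ell\ge2$ factors, with repetitions allowed.
We call its positions \emph{slots}.
Slot $j$ carries its own variable $\xi_j=(a_j,b_j)\in\R\times\R^{d_j}$.
We put
\[
\xi_j\circ\xi_j=(s_j,u_j)=(a_j^2+\|b_j\|^2,\ 2a_jb_j),
\]
and regard this as an element of $\E$ through the factor of slot $j$.

A \emph{state} is a linear functional $\Lambda$ on the forms that are quadratic in each $\xi_j$, such that $\Lambda(s_1\cdots s_\ell)=1$ and $\Lambda(q^2)\ge0$ for all multilinear forms $q$.
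When an argument of $\Lambda$ omits a slot $j$, multiplication by $s_j$ is understood.
For $j\ne k$, define
\begin{gather*}
\mu_j=\Lambda(u_j),\qquad C_{jk}=\Lambda(u_ju_k^\top)-\mu_j\mu_k^\top,\\
c(\Lambda)=\Bigl(\avg_{j\ne k}\|C_{jk}\|_{\rm F}^2\Bigr)^{1/2},\qquad
\mathcal B(\Lambda)=\avg_{j\ne k}\Lambda\bigl(B((s_j,u_j),(s_k,u_k))\bigr).
\end{gather*}
For a unit vector $\theta$, the quadratic form $s_j-\theta\cdot u_j$ is nonnegative. Hence $\|\mu_j\|\le1$.

\begin{lemma}\label{lem:conditioning}
For every state $\Lambda$ with $2N$ slots, there is a random state $\Lambda'$ on at least $N+1$ of these slots such that $\Ex\mathcal B(\Lambda')=\mathcal B(\Lambda)$ and $\Ex c(\Lambda')^2\le3/N$.
\end{lemma}
\begin{proof}
For $g\in\{\pm1\}^{d_j}$, let $W_j(g)=2^{-d_j}(a_j+g\cdot b_j)^2$.
Direct expansion gives
\[
\sum_gW_j(g)=s_j,\qquad \sum_gW_j(g)g=u_j,\qquad \sum_gW_j(g)(\theta\cdot g)^2\le3\|\theta\|^2s_j,
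\]
where the last relation is an inequality between quadratic forms in $\xi_j$.
Thus the numbers $\Lambda(\prod_jW_j(g_j))$ form a probability distribution of $(g_1,\dots,g_{2N})$.

Let $S$ be a set of slots, and let $g_S$ be an outcome of positive probability.
Normalizing $P\mapsto\Lambda(P\prod_{j\in S}W_j(g_j))$ gives a state $\Lambda^{g_S}$ on the other slots.
For this state, $\mu_j$ is the conditional mean of $g_j$ given $g_S$, and $C_{jk}$ is the conditional covariance of $g_j$ and $g_k$.
Moreover, the conditional covariance matrix of $g_k$ is at most $3I$.

Let $Z$ be a coordinate of $\Ex[g_j\mid g_S,g_k]-\mu_j$, and let $v$ be the corresponding row of $C_{jk}$. Then
\[
\|v\|^2=\Ex[Z\,v\cdot(g_k-\mu_k)\mid g_S]\le\sqrt3\,\|v\|\,\Ex[Z^2\mid g_S]^{1/2}.
\]
Summing over the coordinates, we obtain
\begin{equation}\label{eq:increment}
\|C_{jk}\|_{\rm F}^2\le3\Bigl(\Ex\bigl[\|\Ex[g_j\mid g_S,g_k]\|^2\bigm|g_S\bigr]-\|\Ex[g_j\mid g_S]\|^2\Bigr).
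\end{equation}

Let $\varphi(q)\in[0,1]$ be the average of $\Ex\|\Ex[g_j\mid g_S]\|^2$ over all $S$ with $|S|=q$ and all $j\notin S$.
Some $q\in\{0,\dots,N-1\}$ satisfies $\varphi(q+1)-\varphi(q)\le1/N$.
Take $\Lambda'=\Lambda^{g_S}$, with $S$ uniformly random of size $q$.
Averaging \eqref{eq:increment} gives $\Ex c(\Lambda')^2\le3/N$.
A random pair of slots outside $S$ is a uniformly random pair of slots, so $\Ex\mathcal B(\Lambda')=\mathcal B(\Lambda)$.
\end{proof}

\subsection{Completion of the covariance matrix}
A state does not define diagonal blocks $C_{jj}$, since $u_ju_j^\top$ has degree four in $\xi_j$.
The next lemma supplies such blocks, with the trace bound that a random point of the unit ball would satisfy.
The price is a small change in the other blocks.

\begin{lemma}\label{lem:completion}
For every state, there is a positive semidefinite block matrix $(S_{jk})_{j,k\in[\ell]}$ such that, for each $j$,
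\[
\Tr S_{jj}\le1-\|\mu_j\|^2,\qquad\sum_{k\ne j}\|S_{jk}-C_{jk}\|_*^2\le400.
\]
\end{lemma}
\begin{proof}
Consider the multilinear maps of $(\xi_1,\dots,\xi_\ell)$ with values in $\bigotimes_j\R^{1+d_j}$.
They carry the semi-inner product $\langle U,U'\rangle=\Lambda(U\cdot U')$.
Let $\Omega=\xi_1\otimes\dots\otimes\xi_\ell$.
For $\alpha\in[d_j]$, let $U_j^\alpha$ be obtained from $\Omega$ by replacing $\xi_j$ with $(2b_j^\alpha,0)$, where the superscript indicates a coordinate. Then
\[
\|\Omega\|=1,\quad\langle\Omega,U_j^\alpha\rangle=\mu_j^\alpha,\quad
\langle U_j^\alpha,U_k^\gamma\rangle=\Lambda(u_j^\alpha u_k^\gamma)\ \ (j\ne k),\quad\sum_\alpha\|U_j^\alpha\|^2\le4.
\]
The vectors $V_j^\alpha=U_j^\alpha-\mu_j^\alpha\Omega$ are orthogonal to $\Omega$.
Their Gram matrix $\Gamma^0$ has off-diagonal blocks $C_{jk}$ and satisfies $\Tr\Gamma^0_{jj}\le4$.

We first claim that, for any vectors $W^\alpha$ in the span of $\{V_k^\gamma\mid k\ne j\}$,
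\begin{equation}\label{eq:budget}
\sum_\alpha\bigl(2\langle V_j^\alpha,W^\alpha\rangle-\|W^\alpha\|^2\bigr)\le1-\|\mu_j\|^2.
\end{equation}
Moving slot $j$ to the front, write $\Omega=\xi_j\otimes\omega$ and $W^\alpha+\mu_j^\alpha\Omega=\xi_j\otimes w^\alpha$.
Here $\omega$ and $w^\alpha$ are multilinear in the other slots.
For a scalar $\lambda$ and a vector $v$, we have the identity
\[
s_j(\lambda^2+\|v\|^2)-2\lambda\,u_j\cdot v=(a_j\lambda-b_j\cdot v)^2+\|a_jv-\lambda b_j\|^2+\sum_{\alpha<\gamma}(b_j^\alpha v^\gamma-b_j^\gamma v^\alpha)^2.
\]
Substitute one coordinate of $\omega$ for $\lambda$ and the same coordinate of $w^\alpha$ for $v^\alpha$.
Summing over these coordinates and applying $\Lambda$ gives
\[
1+\sum_\alpha\|W^\alpha+\mu_j^\alpha\Omega\|^2-2\sum_\alpha\langle U_j^\alpha,W^\alpha+\mu_j^\alpha\Omega\rangle\ge0,
\]
which is \eqref{eq:budget}.

Next, choose positive definite matrices $\Theta_j\ge\Gamma^0_{jj}$ with $\Tr\Theta_j\le5$.
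Let $\Theta$ be the block diagonal matrix that they form.
In an additional orthogonal space, take vectors with Gram matrix $\Theta$ and add them to the $V_j^\alpha$.
The resulting vectors $\widetilde V_j^\alpha$ have Gram matrix $\Gamma=\Gamma^0+\Theta$.
Let $P_j^\alpha$ be the orthogonal projection of $\widetilde V_j^\alpha$ onto the span of $\{\widetilde V_k^\gamma\mid k\ne j\}$, and put $R_j^\alpha=\widetilde V_j^\alpha-P_j^\alpha$.
We define $S$ and $G$ as the Gram matrices of the $P_j^\alpha$ and of the $R_j^\alpha$, respectively.

Let $W^\alpha$ be the component of $P_j^\alpha$ in the original space.
The added vectors of different slots are orthogonal, so
\[
\|P_j^\alpha\|^2=2\langle\widetilde V_j^\alpha,P_j^\alpha\rangle-\|P_j^\alpha\|^2\le2\langle V_j^\alpha,W^\alpha\rangle-\|W^\alpha\|^2.
\]
The bound on $\Tr S_{jj}$ now follows from \eqref{eq:budget}.
Since $R_j^\alpha$ is orthogonal to $\widetilde V_k^\gamma$ for $k\ne j$, we also have $S_{jk}=C_{jk}+G_{jk}$ for $k\ne j$.

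It remains to bound $G$.
Let $H$ be block diagonal with blocks $H_j=((\Gamma^{-1})_{jj})^{-1}$.
Then $R=H\Gamma^{-1}\widetilde V$.
Indeed, the $j$th block of the right-hand side contains $\widetilde V_j$ with the identity as its coefficient, and it is orthogonal to all other blocks of $\widetilde V$.
Hence $G=H\Gamma^{-1}H$.
We have $\Gamma\ge\Theta$, and $H_j\le\Gamma_{jj}\le2\Theta_j$ because $H_j$ is a Schur complement.
Therefore $Z=\Theta^{-1/2}G\Theta^{-1/2}$ has operator norm at most $4$, and
\[
\sum_k\|G_{jk}\|_*^2\le\sum_k\|\Theta_j^{1/2}Z_{jk}\|_{\rm F}^2\,\Tr\Theta_k\le5\Tr\bigl(\Theta_j(Z^2)_{jj}\bigr)\le400.\qedhere
\]
\end{proof}

\subsection{Gaussian rounding}
\begin{lemma}\label{lem:rounding}
Every state with $\ell\ge2$ slots satisfies $\mathcal B(\Lambda)\ge-7c(\Lambda)-182/\sqrt{\ell-1}$.
\end{lemma}
\begin{proof}
Let $(\hat u_j)_j$ be a Gaussian vector with mean $(\mu_j)_j$ and with the covariance matrix $S$ of Lemma~\ref{lem:completion}. Put
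\[
\hat s_j=1+\tfrac12\bigl(\|\hat u_j\|^2-\Ex\|\hat u_j\|^2\bigr),\qquad Y_j=(\hat s_j,\hat u_j).
\]
Since $\Ex\|\hat u_j\|^2\le1$, we have $\hat s_j\ge(1+\|\hat u_j\|^2)/2\ge\|\hat u_j\|$.
Thus $Y_j\in\E_+$ for every outcome.
The Gaussian moment formulas give
\begin{align*}
\Ex[\hat s_j\hat s_k]&=1+\mu_j^\top S_{jk}\mu_k+\tfrac12\|S_{jk}\|_{\rm F}^2,\\
\Ex[\hat s_j\hat u_k]&=\mu_k+S_{kj}\mu_j,\\
\Ex[\hat u_j\hat u_k^\top]&=\mu_j\mu_k^\top+S_{jk}.
\end{align*}
Here $\|S_{jk}\|_{\rm F}^2\le\Tr S_{jj}\Tr S_{kk}\le1$ and $\mu_j^\top S_{jj}\mu_j\le1/4$.
In particular, $\Ex f(Y_j)\le\Ex\hat s_j^2\le2$.

On the factors of slots $j$ and $k$, write
\[
B((s,u),(s',u'))=\lambda ss'+s\,v\cdot u'+s'\,v'\cdot u+u^\top Ru'.
\]
For a unit vector $u$, the element $(0,u)$ is half the difference of the two points $(1,\pm u)$ of $\Delta$.
Hence \eqref{eq:polar} bounds $|\lambda|$, $\|v\|$, $\|v'\|$, and the operator norm of $R$ by $2$.
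For $j\ne k$, it follows that
\begin{align*}
\bigl|\Ex B(Y_j,Y_k)-\Lambda\bigl(B((s_j,u_j),(s_k,u_k))\bigr)\bigr|
&\le7\|S_{jk}\|_{\rm F}+2\|S_{jk}-C_{jk}\|_*\\
&\le7\|C_{jk}\|_{\rm F}+9\|S_{jk}-C_{jk}\|_*.
\end{align*}
Copositivity of $f$, Lemma~\ref{lem:completion}, and the Cauchy--Schwarz inequality now give
\[
0\le\frac{\Ex f(Y_1+\dots+Y_\ell)}{\ell(\ell-1)}\le\frac2{\ell-1}+\mathcal B(\Lambda)+7c(\Lambda)+\frac{180}{\sqrt{\ell-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}]
By Lemmas~\ref{lem:conditioning} and~\ref{lem:rounding}, every state with $2N$ slots satisfies
\[
\mathcal B(\Lambda)\ge-\frac{7\sqrt3+182}{\sqrt N}\ge-\frac{200}{\sqrt N}.
\]
Let $L$ be a pseudo-expectation of order $2N$.
For each list $I=(i_1,\dots,i_{2N})\in[h]^{2N}$, define $L_I(P)=L(P(x_{i_1},\dots,x_{i_{2N}}))$.
This functional is nonnegative on squares of multilinear forms.
The trace of its moment matrix is $\lambda_I=L_I(s_1\cdots s_{2N})$.
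Hence either $\lambda_I=0$ and $L_I=0$, or $\Lambda_I=L_I/\lambda_I$ is a state.
Summing over $I$ and using the sphere constraint gives $\sum_I\lambda_I=1$ and
\[
L(f(x\circ x))=\sum_{I:\,\lambda_I>0}\lambda_I\mathcal B(\Lambda_I)\ge-\frac{200}{\sqrt N}.
\]
The first assertion follows from Lemma~\ref{lem:dual}.
For the second, apply the first to $(f-f_{\min}(e\bullet y)^2)/f_{\max}$ with $N=\lceil4\cdot10^4\kappa(f)^2\rceil$.
\end{proof}

\section{Level bound for general symmetric cone}\label{sec:general}
We now allow arbitrary factors and any degree $m\ge2$. Put
\[
\sigma=\begin{cases}\rho&(m=2),\\ \nu&(m\ge3).\end{cases}
\]

\begin{theorem}\label{thm:general}
There is a constant $C_m$, depending only on $m$, with the following property.
For every Euclidean Jordan algebra and every form $f$ of degree $m$ with $f_{\min}>0$, we have
\[
f\in\K_r\qquad\text{for all }r\ge C_m\,\sigma\log(2\rho)\,\kappa(f)^{5/2}.
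\]
\end{theorem}

We reweight a pseudo-expectation until, as far as $f$ can detect, each component of $x\circ x$ lies on a fixed ray.
This reduces the problem to a nonnegative orthant or to Theorem~\ref{thm:soc}.
Reweighting by SOS polynomials is taken from Barak, Kothari, and Steurer~\cite{BKS2017}.
Choosing the weight by maximizing a high moment, and deducing concentration from maximality, is the argmax principle of Jeronimo, Wu, and Xu~\cite{JWX2026a}.
They also use spherical moments to control multilinear forms.
Our version is applied to $x\circ x$ and maximizes over a product of Schatten-norm balls.
Two further weights in Proposition~\ref{prop:weights} preserve the negative value of $f$ and remove the dependence on the number of factors.

In this section, $\bullet$ is the trace inner product.
The letter $C$ denotes constants that depend only on $m$.
Until the last step of the proof, we assume $0\le f\le1$ on $\Delta$.
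By \eqref{eq:polar} and the spectral decomposition,
\begin{equation}\label{eq:B}
|B(w^1,\dots,w^m)|\le\beta\,\|w^1\|_1\cdots\|w^m\|_1.
\end{equation}
We abbreviate
\[
y=x\circ x,\qquad F=f(y),\qquad t_i=x_i\bullet x_i,\qquad t_I=t_{i_1}\cdots t_{i_l}\quad(I=(i_1,\dots,i_l)).
\]
If $w\in\E_+$, then $w\bullet y$ is a nonnegative quadratic form in $x$, and hence an SOS.
In particular, $\|w\|_\infty\le1$ implies $\pm w\bullet y\preceq1$ and $(w\bullet y)^2\preceq1$.

Let $\I=[h]$ if $m\ge3$, and let $\I=\{i\mid\rho_i\ge3\}$ if $m=2$.
In the latter case, we write $w=w_\hi+w_\lo$, where $w_\hi$ collects the components in $\I$.
Fix a power of two $Q$ with $24\sigma\le Q<48\sigma$.
Then $Q\ge8\nu_i$ for all $i\in\I$.

\subsection{SOS bounds for multilinear forms}
The following lemma plays the role of a net argument within SOS proofs.

\begin{lemma}\label{lem:net}
For $i\in\I$, there are finitely supported probability measures $\pi_i$ on $\{\theta\in\E_i\mid\|\theta\|_1\le1\}$ with the following property.
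If $X$ is a polynomial map in $x$ of degree at most $2m$ with values in $\bigoplus_{i\in\I}\E_i$, then
\[
(X\bullet y)^{2Q}\preceq27^{2Q}\sum_{i\in\I}t_i\int(X\bullet\theta)^{2Q}\,d\pi_i(\theta),
\]
and the relation has order at most $CQ$.
\end{lemma}
\begin{proof}
If $\rho_i\le3$, let $\hat x_i=x_i$, and let $\mathcal T_i$ be Jordan multiplication by $X_i$.
If $\rho_i\ge4$, let $\hat x_i=\iota(x_i)/2$, and let $\mathcal T_i$ be left multiplication by $\iota(X_i)$ on square matrices with the Frobenius inner product.
The operator $\mathcal T=\bigoplus_i\mathcal T_i$ is symmetric, $\|\hat x_i\|^2=t_i$, and $X\bullet y=\langle\hat x,\mathcal T\hat x\rangle$.

Put $\alpha_j=\langle\hat x,\mathcal T^j\hat x\rangle$.
Lagrange's identity gives $\alpha_j^2\preceq\alpha_{2j}$.
Thus $\alpha_1^{2j}\preceq\alpha_{2j}$ implies $\alpha_1^{4j}\preceq\alpha_{2j}^2\preceq\alpha_{4j}$.
By induction over powers of two,
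\begin{equation}\label{eq:doubling}
(X\bullet y)^{2Q}\preceq\alpha_{2Q}=\sum_{i\in\I}\|\mathcal T_i^Q\hat x_i\|^2,
\end{equation}
with order at most $(2m+2)Q$.
We bound each summand.
We use the fact that a standard Gaussian vector $g$ of dimension $d\le Q$ satisfies
\begin{equation}\label{eq:gauss}
\Ex\|g\|^{2Q}=\prod_{j=0}^{Q-1}(d+2j)\le(3Q)^Q\le9^QQ!.
\end{equation}

Suppose first that $\rho_i\le3$.
Then $27\|v\|^2\|w\|^2-\|v\circ w\|^2$ is an SOS in $(v,w)\in\E_i^2$.
In rank $2$, this follows from the product formula, Lagrange's identity, and the parallelogram law.
Otherwise $\dim\E_i\le27$.
For an orthonormal basis $(b_\gamma)$, we then apply Lagrange's identity to $\|v\circ w\|^2=\sum_\gamma((v\circ b_\gamma)\bullet w)^2$ and use the inequality $\|v\circ b_\gamma\|^2\le\|v\|^2$ between quadratic forms.
Iterating gives $\|\mathcal T_i^Q\hat x_i\|^2\preceq27^Qt_i\|X_i\|^{2Q}$.

Let $g$ be standard Gaussian in $\E_i$, and put $\theta=g/(\sqrt3\|g\|)$, so that $\|\theta\|_1\le1$.
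Since $\dim\E_i\le3\nu_i\le Q$ and $(2Q-1)!!\ge Q!$, the bound \eqref{eq:gauss} yields
\[
\|X_i\|^{2Q}=\frac{\Ex(X_i\bullet g)^{2Q}}{(2Q-1)!!}\preceq27^Q\,\Ex(X_i\bullet\theta)^{2Q}.
\]

Suppose next that $\rho_i\ge4$, and put $Y=\iota(X_i)$.
This matrix has order $4\rho_i\le8\nu_i\le Q$.
Lagrange's identity gives $\|\mathcal T_i^Q\hat x_i\|^2\preceq t_i\Tr Y^{2Q}$.
For independent standard Gaussian vectors $g$ and $g'$,
\[
\Ex(g^\top Yg')^{2Q}=(2Q-1)!!\;\Ex(g^\top Y^2g)^Q.
\]
By Wick's formula, the last expectation is a nonnegative combination of products of the SOS polynomials $\Tr Y^{2j}$.
The coefficient of $\Tr Y^{2Q}$ is $2^{Q-1}(Q-1)!\ge Q!$.
Hence \eqref{eq:gauss} gives
\[
\Tr Y^{2Q}\preceq9^{2Q}\,\Ex\Bigl(\frac{g^\top Yg'}{\|g\|\|g'\|}\Bigr)^{2Q}.
\]
The fraction is a linear function of $X_i$ that is bounded by $\|X_i\|_\infty$.
It therefore equals $X_i\bullet\theta$ for a random $\theta$ with $\|\theta\|_1\le1$.

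In both cases, Carath\'eodory's theorem replaces the law of $\theta$ with a finitely supported measure having the same moments of degree $2Q$.
Substitution into \eqref{eq:doubling} completes the proof.
\end{proof}

If $\I=[h]$, we can apply the lemma to one argument of a multilinear form after another.
Let $H$ be a $j$-linear form on $\E$, with $j\le m$, whose coefficients are polynomials in $x$ of degree at most $2$.
Writing $\pi_J$ for the product measure, we obtain
\begin{equation}\label{eq:iterated}
H(y,\dots,y)^{2Q}\preceq27^{2Qj}\sum_{J\in[h]^j}t_J\int H(\theta^1,\dots,\theta^j)^{2Q}\,d\pi_J,
\end{equation}
again with order at most $CQ$.

\begin{corollary}\label{cor:upper}
There is a constant $A\ge1$, depending only on $m$, such that $F\preceq A$ with order at most $CQ$.
\end{corollary}
\begin{proof}
If $m\ge3$, then \eqref{eq:B} and \eqref{eq:iterated} give $F^{2Q}\preceq(27^m\beta)^{2Q}$, and we apply \eqref{eq:jensen}.

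If $m=2$, write $F=f(y_\lo)+B(y_\hi,y_\hi+2y_\lo)$.
Apply Theorem~\ref{thm:soc} with $N=1$ to the form $(\tr w)^2-f(w)$ on the factors outside $\I$.
This gives $f(y_\lo)\preceq201$.
For $\|\theta\|_1\le1$, we have $B(\theta,y_\hi+2y_\lo)=w\bullet y$ with $\|w\|_\infty\le4$.
Lemma~\ref{lem:net} and \eqref{eq:jensen} therefore give $B(y_\hi,y_\hi+2y_\lo)\preceq108$.
\end{proof}

\subsection{Concentration by reweighting}
Put $p=2\lceil\log_2(2\rho)\rceil$.
Let $p_i=2$ if $\rho_i\le3$, and let $p_i=p$ otherwise.
Then $\rho_i^{1/p_i}\le2$, so $\|\cdot\|_\infty\le\|\cdot\|_{p_i}\le2\|\cdot\|_\infty$ on $\E_i$. Define
\[
\mathcal Z=\{z\in\E\mid\|z_i\|_{p_i}\le1\text{ for all }i\},\qquad
\mathcal Z_+=\{z\in\E_+\mid\|z_i\|_{p_i}=1\text{ for all }i\}.
\]
For $z\in\mathcal Z_+$, put
\[
z_i^*=z_i^{p_i-1},\qquad\Pi_zw=\sum_i(z_i\bullet w_i)z_i^*,\qquad\delta_z=y-\Pi_zy.
\]
We have $z_i^*\in\E_+$ and $z_i\bullet z_i^*=1$.
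H\"older's inequality gives $\|z_i^*\|_1\le2$, and hence $\|\Pi_zw\|_1\le2\|w\|_1$.

Given a pseudo-expectation $L$, an even integer $k\ge2$, and an SOS polynomial $W$, we put
\[
\Phi(W)=\max_{z\in\mathcal Z}L\bigl(W(z\bullet y)^k\bigr).
\]
Here and in Lemma~\ref{lem:concentration}, the order of $L$ is assumed to be at least $2k+\frac12\deg W$.

The maximum is attained in $\mathcal Z_+$.
Indeed, for $z\in\mathcal Z$, take the absolute values of the eigenvalues and enlarge them to obtain $z'\in\mathcal Z_+$ with $z'\pm z\in\E_+$.
Then $(z\bullet y)^2\preceq(z'\bullet y)^2$.
Since $e/2\in\mathcal Z$ and $(z\bullet y)^2\preceq1$ on $\mathcal Z$, we also have
\begin{equation}\label{eq:range}
2^{-k}L(W)\le\Phi(W)\le L(W).
\end{equation}

\begin{lemma}\label{lem:concentration}
Let $z\in\mathcal Z_+$ and $\|\vartheta\|_\infty\le1$, and let $q\ge1$ be an integer with $pq\le k$. Then
\[
L\bigl(W(z\bullet y)^k(\vartheta\bullet\delta_z)^{2q}\bigr)\le\Bigl(\frac{200pq}k\Bigr)^q\Phi(W).
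\]
\end{lemma}
\begin{proof}
Put $v_i=\vartheta_i-(\vartheta_i\bullet z_i^*)z_i$.
Then $\vartheta\bullet\delta_z=v\bullet y$, $v_i\bullet z_i^*=0$, and $\|v_i\|_{p_i}\le4$.
We need a simple form of the smoothness of Schatten norms (cf.~\cite{BCL1994}):
\begin{equation}\label{eq:smooth}
\|z_i\pm sv_i\|_{p_i}\le\exp(16ps^2)\qquad(0\le4ps\le1).
\end{equation}
If $\rho_i\le3$, this follows from orthogonality.
Otherwise, expand $\frac14\Tr(\iota(z_i)\pm s\iota(v_i))^p$.
The term linear in $s$ vanishes, and H\"older's inequality for traces gives
\[
\|z_i\pm sv_i\|_p^p\le1+\sum_{j\ge2}\binom pj(4s)^j\le1+(4ps)^2.
\]
This proves \eqref{eq:smooth}.

Take $s^2=q/(16pk)$, so that $4ps\le1$.
Write $a=z\bullet y$ and $b=v\bullet y$.
By \eqref{eq:smooth} and the definition of $\Phi$, we have $L(W(a\pm sb)^k)\le\exp(q)\Phi(W)$.
Since $k$ is even and $0\preceq a\preceq1$,
\[
\frac{(a+sb)^k+(a-sb)^k}2\succeq\binom k{2q}s^{2q}a^{k-2q}b^{2q}\succeq\Bigl(\frac{ks}{2q}\Bigr)^{2q}a^kb^{2q}.
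\]
Multiply by $W$ and apply $L$.
The claim follows because $(2q/(ks))^2=64pq/k$ and $64\exp(1)<200$.
\end{proof}

\begin{proposition}\label{prop:weights}
Let $0<\varepsilon\le1$, and let $k\ge\max\{Q,\varepsilon^{-2}\}$ be even.
Suppose that $L(F)\le-\varepsilon$ and that $L$ has order at least $Ck/\sqrt\varepsilon$, with $C$ sufficiently large.
Then there are finitely many SOS polynomials $W_I$, of degree $O(k/\sqrt\varepsilon)$, and points $z_I\in\mathcal Z_+$ such that the functional
\[
\M[P_z]=\sum_IL(W_IP_{z_I}),
\]
defined on families $(P_z)_{z\in\mathcal Z_+}$ of polynomials in $x$, satisfies the following conditions.
\begin{enumerate}[(i)]
\item $\M[1]=1$ and $\M[F]\le-\varepsilon/4$.
\item Let $q\ge1$ be an integer with $pq\le k$, and let $\omega_{z,J}$ be any probability measures on the unit ball of $\|\cdot\|_\infty$. Then
\[
\M\Bigl[\sum_{J\in[h]^{m-1}}t_J\int(\vartheta\bullet\delta_z)^{2q}\,d\omega_{z,J}(\vartheta)\Bigr]\le2\Bigl(\frac{200pq}k\Bigr)^q.
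\]
\end{enumerate}
The constant in the degree bound depends only on $m$, and not on the order of $L$.
\end{proposition}
\begin{proof}
We first construct a weight that favors negative values of $F$.
Let $T_M$ be the Chebyshev polynomial of degree $M\ge1$, and put
\[
\lambda(s)=1-\frac{s+\varepsilon/2}A,\qquad\chi(s)=T_M(\lambda(s))^2.
\]
We have $\chi\le1$ on $[-\varepsilon/2,A]$.
Hence $A+1-\chi(s)(s+\varepsilon/2)$ is nonnegative on $(-\infty,A]$.
It therefore equals $\sigma_0(s)+(A-s)\sigma_1(s)$ for SOS polynomials $\sigma_0,\sigma_1$ of degree at most $2M$.
By Corollary~\ref{cor:upper},
\begin{equation}\label{eq:filter1}
\chi(F)(F+\varepsilon/2)\preceq A+1,
\end{equation}
with order at most $C(M+Q)$.

Put $s_0=-3\varepsilon/4$, so that $\lambda(s_0)=1+\varepsilon/(4A)\le2$.
The function $T_M(\lambda)/\lambda$ is nondecreasing on $[1,\infty)$.
For $s\le s_0$, this gives
\[
\chi(s)\ge\chi(s_0)\frac{\lambda(s)}{\lambda(s_0)}\ge\chi(s_0)\frac{s_0-s}{2A}.
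\]
The inequality between the outer terms is trivial for $s>s_0$, so their difference is a univariate SOS.
Moreover, $T_M(1+u)\ge\frac12(1+\sqrt{2u})^M\ge\frac12\,2^{M\sqrt{2u}}$ for $0\le u\le1/2$. Hence
\begin{equation}\label{eq:filter2}
L(\chi(F))\ge\frac{\varepsilon\chi(s_0)}{8A}\ge\frac\varepsilon{32A}\,2^{M\sqrt{2\varepsilon/A}}\ge\frac{4(A+1)2^k}\varepsilon,
\end{equation}
where we choose the least $M$ for which the last inequality holds.
Since $k\ge\varepsilon^{-2}$, we have $M\le Ck/\sqrt\varepsilon$.

Next, put
\[
V_l=\sum_{I\in[h]^l}\Phi(\chi(F)t_I)\qquad(0\le l\le(m-1)k).
\]
By \eqref{eq:range}, all these numbers lie between $2^{-k}L(\chi(F))$ and $L(\chi(F))$.
The product of the $k$ ratios $V_{(j+1)(m-1)}/V_{j(m-1)}$, for $0\le j<k$, is thus at most $2^k$.
We can therefore fix $l\le(m-1)(k-1)$ with $V_{l+m-1}\le2V_l$.
For $I\in[h]^l$, let $z_I\in\mathcal Z_+$ attain $\Phi(\chi(F)t_I)$, and put
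\[
W_I=V_l^{-1}\chi(F)\,t_I\,(z_I\bullet y)^k.
\]
Then $\M[1]=1$.
By \eqref{eq:filter1} and \eqref{eq:filter2},
\[
\M[F+\varepsilon/2]\le\frac{A+1}{V_l}\sum_IL\bigl(t_I(z_I\bullet y)^k\bigr)\le\frac{(A+1)2^k}{L(\chi(F))}\le\frac\varepsilon4.
\]
This proves (i).
For (ii), apply Lemma~\ref{lem:concentration} with $z=z_I$ and $W=\chi(F)t_It_J$, and sum over $I$ and $J$.
The result is at most $(200pq/k)^qV_{l+m-1}/V_l$.
Every relation used here has order at most $C(M+k+Q)$, so all evaluations of $L$ are defined.
\end{proof}

\subsection{Reduction to factors of rank at most two}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
We show that, if $0\le f\le1$ on $\Delta$ and $0<\varepsilon\le1$, then
\begin{equation}\label{eq:goal}
f+\varepsilon(e\bullet y)^m\in\K_r\qquad\text{for }r\ge CpQ\varepsilon^{-5/2}.
\end{equation}
Let $k$ be the least even integer with $k\ge C_0pQ/\varepsilon^2$, where $C_0\ge m^2$ will be fixed below.
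Suppose that $r\ge Ck/\sqrt\varepsilon$ and that the membership in \eqref{eq:goal} fails.
Lemma~\ref{lem:dual} gives $L$ with $L(F)<-\varepsilon$, and Proposition~\ref{prop:weights} gives $\M$.
All relations below have order $O(k)$, so $\M$ preserves them when $C$ is large enough.
We will prove
\begin{equation}\label{eq:contradiction}
\M[F]\ge-C_1\sqrt{pQ/k},
\end{equation}
where $C_1$ depends only on $m$, and not on $C_0$.

We drop the subscript $z$ from $\Pi_z$ and $\delta_z$, and put $\tau_i=z_i\bullet y_i$.
Both $\tau_i$ and $t_i-\tau_i$ are SOS, and $\Pi y=\sum_i\tau_iz_i^*$.

\medskip\noindent\emph{The case $m\ge3$.}
Define the $(m-1)$-linear form
\[
H(w^1,\dots,w^{m-1})=\sum_{j=0}^{m-1}B(\Pi w^1,\dots,\Pi w^j,w^{j+1},\dots,w^{m-1},\delta).
\]
Telescoping gives $F-f(\Pi y)=H(y,\dots,y)$.
If $\|\theta^j\|_1\le1$ for all $j$, then \eqref{eq:B} shows that $H(\theta^1,\dots,\theta^{m-1})=\vartheta\bullet\delta$ with $\|\vartheta\|_\infty\le2^m\beta$.
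By \eqref{eq:iterated} and Proposition~\ref{prop:weights}(ii), we obtain $\M[(F-f(\Pi y))^{2Q}]\le(CpQ/k)^Q$.
Hence \eqref{eq:jensen} gives
\[
|\M[F-f(\Pi y)]|\le C\sqrt{pQ/k}.
\]

We bound $f(\Pi y)$ by the usual argument for the simplex~\cite{dLP2006,Nesterov2003}.
Put $\tau_0=\sum_{i\in[h]}(t_i-\tau_i)$ and $z_0^*=0$, so that $\sum_{i=0}^h\tau_i=x\bullet x$.
Since $f$ is COP,
\[
\sum_{i_1,\dots,i_k=0}^h\tau_{i_1}\cdots\tau_{i_k}\,f(z_{i_1}^*+\dots+z_{i_k}^*)\succeq0.
\]
Expand $f$ by multilinearity into $k^m$ terms, indexed by $m$-tuples of positions in $[k]$.
Each tuple of distinct positions contributes $f(\Pi y)$ modulo $x\bullet x-1$.
There are at most $m^2k^{m-1}/2\le k^m/2$ other tuples, and each contributes a polynomial $\preceq2^m\beta$.
Thus $f(\Pi y)\succeq-2^m\beta m^2/k$, and \eqref{eq:contradiction} follows.

\medskip\noindent\emph{The case $m=2$.}
We leave the factors of rank at most two unchanged, and put $y'=(\Pi y)_\hi+y_\lo=\Pi y+\delta_\lo$.
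Since $y=y'+\delta_\hi$,
\begin{equation}\label{eq:split}
F=B(\delta_\hi,\delta_\hi+2\delta_\lo)+2B(\Pi y,\delta_\hi)+f(y').
\end{equation}

The first term is the value at $w=y$ of the linear form $B((w-\Pi w)_\hi,\delta_\hi+2\delta_\lo)$.
This form involves only the components of $w$ in $\I$.
At $w=\theta$ with $\|\theta\|_1\le1$, it equals $\vartheta\bullet\delta$ with $\|\vartheta\|_\infty\le12$.
Lemma~\ref{lem:net}, Proposition~\ref{prop:weights}(ii), and \eqref{eq:jensen} give
\[
|\M[B(\delta_\hi,\delta_\hi+2\delta_\lo)]|\le C\sqrt{pQ/k}.
\]

For the second term, put $c_i=B(z_i^*,\delta_\hi)$.
Then $c_i=\vartheta\bullet\delta$ for some $\vartheta$ with $\|\vartheta\|_\infty\le4$.
The identity
\[
\Bigl(\sum_i\tau_i\Bigr)\Bigl(\sum_i\tau_ic_i^2\Bigr)-\Bigl(\sum_i\tau_ic_i\Bigr)^2=\sum_{i<j}\tau_i\tau_j(c_i-c_j)^2
\]
shows that $B(\Pi y,\delta_\hi)^2\preceq\sum_it_ic_i^2$.
Proposition~\ref{prop:weights}(ii) with $q=1$ and \eqref{eq:jensen} give $|\M[B(\Pi y,\delta_\hi)]|\le C\sqrt{p/k}$.

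For the third term, consider the algebra $\R^{\{0\}\cup\I}\oplus\bigoplus_{i\notin\I}\E_i$ and the quadratic form
\[
f'(s,w)=f\Bigl(\sum_{i\in\I}s_iz_i^*+w\Bigr)
\]
on it.
All its factors have rank at most two, and $0\le f'\le4$ on its base.
Apply Theorem~\ref{thm:soc} to $f'/4$ with $N=k$.
With scalar variables $a_i$ for $i\in\{0\}\cup\I$, and with $R=\sum_ia_i^2+x_\lo\bullet x_\lo$, we find that
\[
R^{2k-2}\bigl(f'((a_i^2)_i,y_\lo)+800k^{-1/2}R^2\bigr)
\]
is an SOS.
Averaging over all sign changes of the $a_i$ writes it as a sum of terms $(\prod_{i\in S}a_i^2)\,P((a_i^2)_i,x_\lo)^2$.
This is a polynomial identity in the $a_i^2$ and $x_\lo$.
Substitute the SOS forms $\tau_i$ for $a_i^2$ when $i\in\I$, and $\sum_{i\in\I}(t_i-\tau_i)$ for $a_0^2$.
Then $R$ becomes $x\bullet x$, and we obtain $f(y')\succeq-800/\sqrt k$ with order $2k$.
By \eqref{eq:split}, these three estimates prove \eqref{eq:contradiction}.

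\medskip
Now fix $C_0\ge m^2$ with $C_0>16C_1^2$.
Then \eqref{eq:contradiction} contradicts Proposition~\ref{prop:weights}(i), which proves \eqref{eq:goal}.
Finally, let $f$ be any form with $f_{\min}>0$.
Apply \eqref{eq:goal} to $(f-f_{\min}(e\bullet y)^m)/f_{\max}$ with $\varepsilon=1/\kappa(f)$.
Since $pQ\le C\sigma\log(2\rho)$, the theorem follows.
\end{proof}

The two theorems give error bounds for minimization over $\Delta$.
Put $f_r=\sup\{\lambda\mid f-\lambda(e\bullet y)^m\in\K_r\}$.
This is the value of a semidefinite program with one matrix variable of order at most $n^{r+m}$.

\begin{corollary}\label{cor:error}
Let $f$ be any form of degree $m$, and let $0<\varepsilon\le1$. Then
\[
0\le f_{\min}-f_r\le\varepsilon(f_{\max}-f_{\min})\qquad\text{for }r\ge C_m\sigma\log(2\rho)(2/\varepsilon)^{5/2}.
\]
If $m=2$ and $\rho\le2$, the condition $r\ge8\cdot10^4/\varepsilon^2$ suffices.
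\end{corollary}
\begin{proof}
We may assume $f_{\max}>f_{\min}$.
For $\lambda=f_{\min}-\varepsilon(f_{\max}-f_{\min})$, the form $f-\lambda(e\bullet y)^m$ has $\kappa=1+1/\varepsilon\le2/\varepsilon$, so Theorem~\ref{thm:general} applies.
For the last assertion, use the first part of Theorem~\ref{thm:soc} with $N=\lceil4\cdot10^4/\varepsilon^2\rceil$.
\end{proof}

\section{Characterization of uniform convergence}\label{sec:uniform}
Fix $m\ge2$ and a family $\mathfrak E$ of Euclidean Jordan algebras.
We say that the NN-type hierarchy \emph{converges uniformly} on $\mathfrak E$ if, for each $\kappa\ge1$, a single level contains all forms $f$ of degree $m$ with $f_{\min}>0$ and $\kappa(f)\le\kappa$, for all algebras in $\mathfrak E$.

\begin{theorem}\label{thm:uniform}
For $m=2$, the hierarchy converges uniformly on $\mathfrak E$ if and only if the simple factors of the algebras in $\mathfrak E$ have bounded rank.
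For $m\ge3$, it converges uniformly if and only if these factors have bounded dimension.
In each case, if the condition fails, uniformity already fails for $\kappa=3$.
\end{theorem}

Necessity rests on the fact that SOS relaxations of fixed order do not approximate tensor norms.
This fact is known, with quantitative versions in~\cite{HNW2019} and~\cite[Appendix~B.3]{HT2026}.
We derive the form that we need from the following theorem.

\begin{theorem}[Grigoriev~\cite{Grigoriev2001}]\label{thm:grigoriev}
For odd $N$, consider the following equations, with one variable $X_a$ for each edge $a$ of the complete graph on $N$ vertices:
\[
X_a^2=X_a,\qquad X_aX_b=0\ \ (a\ne b,\ a\cap b\ne\emptyset),\qquad\sum_{a\ni j}X_a=1\ \ (j\in[N]).
\]
Any representation of $-1$ as an SOS plus a polynomial combination of these equations has degree $\Omega(N)$.
\end{theorem}

The next proof uses Nesterov's cubic form of a graph~\cite{Nesterov2003}, tensor powers as in~\cite{HT2026}, and the multiplicativity of norms of nonnegative tensors~\cite{ZCH2010}.
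The norm $\|T\|$ of a trilinear form is its maximum on triples of unit vectors.

\begin{lemma}\label{lem:gap}
For each $D\ge2$, there are an integer $d$, a trilinear form $T$ on $\R^d$ with $\|T\|\le1$, and a pseudo-expectation $L$ of order $D$ on the unit sphere of $\R^d$ such that $L(T(v,v,v))\ge9$.
\end{lemma}
\begin{proof}
Take a large odd $N$.
Consider the cone generated by the squares and the multiples of the equations in Theorem~\ref{thm:grigoriev}, all of degree at most $4D$.
It does not contain $-1$.
It contains $1$ in its interior, because of the equations $X_a^2=X_a$.
Hence some functional $L_0$ is nonnegative on it and satisfies $L_0(1)=1$.

Let $G(u,u')$ be the vector with entries $(u_au_b'+u_bu_a')/2$, indexed by the ordered pairs $(a,b)$ of disjoint edges.
Put $T_0(u,u',w)=w\cdot G(u,u')$.
As $T_0$ is symmetric in its first two arguments,
\[
\|T_0\|^2=\max_{\|u\|=1}\sum_{a\cap b=\emptyset}u_a^2u_b^2=1-\frac2{N-1}.
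\]
The last equality is the Motzkin--Straus theorem~\cite{MS1965}, since a largest matching has $(N-1)/2$ edges.
Now put $u=\sqrt{2/N}\,X$ and $w=G(u,u)/\sqrt{1-2/N}$.
Modulo multiples of the equations of degree at most four,
\[
\|u\|^2=\|w\|^2=1,\qquad T_0(u,u,w)=\sqrt{1-2/N}=\gamma\|T_0\|\quad\text{with }\gamma>1.
\]

The coefficients of $T_0$ are nonnegative.
For any trilinear form $T'$ and any vectors $U_a$, $U'_b$, $U''_c$, we thus have
\[
\sum_{a,b,c}(T_0)_{abc}T'(U_a,U'_b,U''_c)\le\|T'\|\sum_{a,b,c}(T_0)_{abc}\|U_a\|\|U'_b\|\|U''_c\|.
\]
It follows that $\|T_0^{\otimes j}\|\le\|T_0\|^j$.

Take $j$ copies of the variables $X$.
Let $\bar u$ and $\bar w$ be the tensor products of the corresponding copies of $u$ and $w$.
The vector $\bar v=(\bar u,\bar u,\bar w)/\sqrt3$ has degree at most two in each copy.
The moment matrix of $L_0^{\otimes j}$ is a Kronecker product of semidefinite matrices.
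Hence $L(P)=L_0^{\otimes j}(P(\bar v))$ is a pseudo-expectation of order $D$ on the unit sphere.
With subscripts denoting the three blocks, define
\[
T(v,v',v'')=T_0^{\otimes j}(v_1,v_2',v_3'')/\|T_0\|^j.
\]
Then $\|T\|\le1$ and $L(T(v,v,v))=3^{-3/2}\gamma^j$, which exceeds $9$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Sufficiency follows from Theorem~\ref{thm:general}.
For necessity, fix $r$ and use the trace inner product.
Take $d$, $T$, and $L$ from Lemma~\ref{lem:gap} with $D=2(r+m)$.

Suppose that some factor has rank at least $\max\{4,d+1\}$.
Let $Y=(Y_{ab})_{a,b=0}^d$ be the real part of the leading principal submatrix of the component of $y$ in that factor. Put
\[
f(y)=2(\tr y)^m-(\tr y)^{m-2}\sum_{a,b,c=1}^dT_{abc}Y_{0a}Y_{bc}.
\]
For $y\in\Delta$, the matrix $Y$ is positive semidefinite with trace at most $1$.
The spectral decomposition of $(Y_{bc})_{b,c\ge1}$ then bounds the sum by $1$ in absolute value.
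Thus $1\le f\le3$ on $\Delta$.

Let $x(v)$ be the matrix $(1,v)(1,v)^\top$, padded with zeros.
Modulo $\|v\|^2-1$, we have $x\circ x=2x$ and $x\bullet x=4$, and hence
\[
(x\bullet x)^rf(x\circ x)=4^{r+m-1}\bigl(8-T(v,v,v)\bigr).
\]
The left-hand side has degree at most $2D$ in $v$, and $L$ is negative on it.
Therefore $f\notin\K_r$.

Suppose instead that $m\ge3$ and that some factor of rank two has dimension at least $d+1$.
Let $u$ consist of the first $d$ coordinates of the vector part of $y$ in that factor. Put
\[
f(y)=2(\tr y)^m-8(\tr y)^{m-3}T(u,u,u).
\]
On $\Delta$ we have $\|u\|\le1/2$, so $1\le f\le3$.
Let $x(v)=(1,v)$, padded with zeros.
Modulo $\|v\|^2-1$, we have $(x\bullet x)^rf(x\circ x)=4^{r+m}(2-T(v,v,v))$.
Again $f\notin\K_r$.

The first construction handles unbounded ranks for every $m\ge2$.
If the ranks are bounded and the dimensions are not, the list in Sect.~\ref{subsec:EJA} shows that arbitrarily large factors of rank two occur.
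The second construction then applies.
\end{proof}

\section{Comparison with other level bounds}\label{sec:compare}
Table~\ref{tab:compare} compares our results with the bound obtained by applying the theorem of Fang and Fawzi~\cite{FF2021} to $f(x\circ x)$.
To our knowledge, that bound had the best dependence on the size of these cones.
For fixed $\kappa$, the number $h$ of factors disappears in every row.
The size $d$ also disappears in the first row, and its exponent is halved, up to a logarithm, in the last.

\begin{table}[ht]
\centering
\caption{Levels of the NN-type hierarchy that contain every form with ratio $\kappa$. The constants depend only on $m$.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Cone & Degree & From \cite{FF2021} & This paper\\
\hline
$(\mathbb L^d)^h$ & $m=2$ & $O(hd\sqrt\kappa)$ & $O(\kappa^2)$\\
$(\mathbb L^d)^h$ & $m\ge3$ & $O(hd\sqrt\kappa)$ & $O(d\,\kappa^{5/2})$\\
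$(\mathbb S^d_+)^h$ & $m\ge2$ & $O(hd^2\sqrt\kappa)$ & $O(d\log(2d)\,\kappa^{5/2})$\\
\hline
\end{tabular}
\end{table}

The gain concerns the size of the cone.
For a fixed cone and increasing accuracy, the rates in~\cite{Blomenhofer2026,FF2021} are better than ours.
For the nonnegative orthant, so is the bound $O(\kappa)$ of~\cite{dLP2006,dP2002}.

The quantum de Finetti theorems of Jeronimo, Wu, and Xu~\cite{JWX2026b} also work below level $n$.
They give errors $O(\sqrt n/r)$ and $O(r^{-1/2})$ for Hermitian quartic forms.
These errors are measured relative to the operator norm and the Frobenius norm, respectively, of a matrix representing the form.
Our errors are measured relative to the range of $f$ on $\Delta$.
This range does not control the Frobenius norm independently of $n$, even for the orthant.

\section{Conclusion and open questions}\label{sec:conclusion}
We strengthened the convergence theorem of Nishijima and Nakata to level bounds that do not depend on the number of factors of the symmetric cone.
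For quadratic forms, the cone enters only through the largest rank of a factor.
We also determined all families of symmetric cones on which the convergence is uniform.

Two quantitative questions remain.
The first is whether the exponents $2$ and $5/2$ of $\kappa$ can be reduced to $1$, as for the orthant.
The second is the exact growth of the level in $\rho$ and $\nu$.
Theorem~\ref{thm:general} gives a nearly linear upper bound, whereas Theorem~\ref{thm:uniform} shows only that the level must tend to infinity.

\end{document}
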